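# The V-cycle Multigrid without symmetry or Galerkin conditions: a symbol criterion for optimality

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the optimality of the V-cycle for translation invariant multilevel problems with scalar or matrix-valued symbols. The matrices need not be Hermitian or definite, the coarse matrices need not be of Galerkin type, and the number of smoothing steps is arbitrary. We assume that the two-grid symbols are consistent at the origin and converge along the levels, and that the smoothed grid transfers are regular.

Under these assumptions, the resolvents $(I-zE_m)^{-1}$ of the error matrices are bounded uniformly in the number $m$ of levels if and only if a nonlinear recursion on symbols converges without degenerating and two transfer operators attached to its limit have spectral radius less than one. This gives the exact level-uniform convergence factor and a necessary and sufficient condition for optimality.

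This factor is not determined by the eigenvalues. For the Galerkin V-cycle of Aricò and Donatelli with $\nu$ Richardson steps of weight $1/\|f_j\|_\infty$, the eigenvalues are $O(\nu^{-1})$ and do not depend on the division into pre- and post-smoothing. Yet for large $\nu$ the factor of the one-sided cycle has exact order $\nu^{-1/2}$. For the one-dimensional Laplacian we exhibit uniformly bounded nilpotent V-cycles whose factor takes any prescribed nonnegative value.

**Key words** V-cycle – matrix algebra – multilevel matrices – local Fourier analysis – transfer operator

*Mathematics Subject Classification (2020):* 65N55, 65F10, 15B05

## 1 Introduction

The design of multigrid methods from the generating function of a matrix goes back to Fiorentino and Serra [11]. Optimality of the V-cycle was proved for one-level matrix algebras in [2], for multilevel algebras by Aricò and Donatelli [1], and for block symbols in [3]. These results give sufficient conditions for positive definite matrices with Galerkin coarsening, as does the classical theorem of Braess and Hackbusch [4]. In that variational setting an exact expression for the energy norm of the cycle [22] and necessary conditions for optimality [18] are also known.

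Much less is known outside that setting, and the shortage of tools for non-Galerkin coarsening is noted in [1]. The available V-cycle theorems treat the lack of symmetry as a lower order perturbation [5], ask for sufficiently many smoothing steps [7], or require coarse grid corrections that are orthogonal in some inner product, as in the recent work of Nabben and Rooch [17]. The nonsymmetric theory of [16] concerns the W-cycle. Wong [21] has shown that a non-Galerkin V-cycle can diverge under hypotheses that suffice for the W-cycle. In practice one relies on local Fourier analysis [6], that is, on spectral radii computed for two, three or a few more grids [20].

In this paper we give a necessary and sufficient condition for translation invariant problems. No symmetry, definiteness, Galerkin relation or amount of smoothing is assumed. What we do assume is stated in §4: consistency at the origin, convergence of the two-grid symbols along the levels, and regularity of the smoothed grid transfers. We prove that:

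1. the convergence factor that holds uniformly in the number of levels is determined exactly by one recursion on symbols and two spectral radii (Theorem 1);
2. in the algebras of [1], with smoothers in the algebra, the eigenvalues of the V-cycle depend on the pre- and post-smoother of each level only through their product (Theorem 2);
3. nevertheless, for the method of [1] with a large number $\nu$ of Richardson steps of weight $1/\|f_j\|_\infty$, the uniform factor is $O(\nu^{-1})$ for the symmetric cycle and of exact order $\nu^{-1/2}$ for the one-sided cycles (Theorem 3);
4. a uniformly bounded V-cycle can have spectral radius zero for every number of grids and fail to be optimal (Theorem 4).

It is remarked in [1, §3], for the general algorithm, that moving the smoothers changes the spectrum when there are more than two grids. Points 2 and 3 show that in the algebras it leaves the spectrum unchanged but still changes the speed. Points 3 and 4 show that a Fourier analysis based on spectral radii can be wrong however many grids it includes.

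The proof in [1] follows the coarse symbols to a fixed point. We apply this idea to the resolvent of the V-cycle, which turns out to be a V-cycle itself. Three further ingredients have antecedents. The algebra behind the resolvent formula is the repeated use of the Woodbury identity found in hierarchical direct solvers [12]. The passage from eigenvalues to uniform resolvent bounds is due to Godunov and Ryabenkii [13]; see also [19]. The use of transfer operators to control cascades comes from wavelet theory [9], and links between subdivision and multigrid are studied in [8].

The paper is organized as follows. In §2 we introduce symbols and transfer operators, and in §3 the V-cycle. In §4 we state our requirements and verify them for a class of elliptic systems. The characterization is proved in §5 and applied in §6. §7 contains concluding remarks. The lemmas are proved in the Appendix.

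## 2 Multilevel symbols and transfer operators

Let $\mathbb T=[-\pi,\pi)^d\setminus\{0\}$, with frequencies taken modulo $2\pi$, and put $\langle\theta\rangle=\|\theta\|_\infty/\pi\le1$. The frequencies that alias to $\theta$ on the next coarser grid are
$$\theta^y=\theta/2+\pi y,\qquad y\in\{0,1\}^d .$$
We have $\langle\theta^0\rangle=\langle\theta\rangle/2$, and $\langle\theta^y\rangle\ge1/2$ for $y\ne0$.

For a matrix function $X$ on $\mathbb T$, we write $|X(\theta)|$ for the spectral norm and set
$$\|X\|=\sup_\theta|X(\theta)|,\qquad [X](\theta)=\operatorname{diag}_y X(\theta^y).$$
The $l$-fold iterate $[X]^l(\theta)$ is block diagonal, with one block $X(\xi)$ for each $\xi$ such that $2^l\xi=\theta$. We fix a block size $n$ and define
$$D_l(\theta)=\operatorname{diag}_{2^l\xi=\theta}\Big(\frac{2^l\langle\xi\rangle}{\langle\theta\rangle}I_n\Big)\ \ge I,\qquad e=(I_n,0,\dots,0)^T\in\mathbb C^{2^dn\times n}.$$
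The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $\theta$ or on level indices.

For $\eta\ge0$ let $X_\eta$ be the Banach space of $n\times n$ functions with finite norm $\|g\|_\eta=\sup_\theta\langle\theta\rangle^{-\eta}|g(\theta)|$.

Fix $\delta>0$. A sequence of $2^dn\times n$ functions $\alpha_j$ is *admissible* if $|\alpha_j(\theta)-e|\lesssim\langle\theta\rangle^\delta$ and $\alpha_j$ converges uniformly to a limit $\alpha$. The *transfer operator*
$$T_\alpha g=\alpha^H[g]\,\alpha$$
is bounded on $X_\eta$ for $0\le\eta\le2\delta$. We denote by $\operatorname{rad}(\alpha)$ its spectral radius on $X_\delta$.

The *cascade* of the sequence is defined by $U_{j,0}=I$ and $U_{j,l+1}=[U_{j,l}]\alpha_{j+l}$. Since $T_{\alpha_{j+l-1}}\cdots T_{\alpha_j}g=U_{j,l}^H[g]^lU_{j,l}$, the norm of this product on $X_\eta$ is attained at $g=\langle\cdot\rangle^\eta I$. Hence
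$$N_\eta(l):=\sup_j\|T_{\alpha_{j+l-1}}\cdots T_{\alpha_j}\|_{X_\eta\to X_\eta}=2^{-l\eta}\sup_j\|D_l^{\eta/2}U_{j,l}\|^2. \tag{1}$$

**Lemma 1** *For an admissible sequence the following are equivalent:*

1. $\operatorname{rad}(\alpha)<1$;
2. *$N_\eta$ decays exponentially for some $\eta\in(0,2\delta]$;*
3. *$N_\eta$ decays exponentially for every $\eta\in(0,2\delta]$;*
4. *$\sup_{j,l}\|D_l^\varepsilon U_{j,l}\|<\infty$ for some $\varepsilon>0$.*

The usual projectors are powers of $B(\theta)=\prod_{h=1}^d|\cos(\theta_h/2)|$. For them, point 4 is checked with the following estimate.

**Lemma 2** *If $0\le\sigma<M-1/2$, then*
$$\sum_{2^l\xi=\theta}\Big(\frac{2^l\langle\xi\rangle}{\langle\theta\rangle}\Big)^{2\sigma}\prod_{i=0}^{l-1}B(2^i\xi)^{2M}\lesssim1 .$$

## 3 The V-cycle Multigrid

Level $0$ is the finest, and the system at level $m$ is solved exactly. Level $j$ carries a matrix $A_j$, a prolongation $P_j$ and a restriction $R_j$. The matrices $S_j$ and $\widetilde S_j$ propagate the error through all its pre-smoothing and all its post-smoothing steps. With $Q_j=A_{j+1}^{-1}R_jA_j$, the error matrix $\mathcal E_0$ of the V-cycle is given by
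$$\mathcal E_m=0,\qquad \mathcal E_j=\widetilde S_j\,(I-P_jQ_j+P_j\mathcal E_{j+1}Q_j)\,S_j. \tag{2}$$
No relation between $A_{j+1}$ and $R_jA_jP_j$ is assumed.

We coarsen by two in each direction. The matrix $A_j$ is translation invariant, with an $n\times n$ symbol $f_j$ invertible on $\mathbb T$. The other components need only commute with the translations of the coarse grid, so red-black smoothers are allowed. On the Fourier modes $\theta^y$ they act as matrices $P_j(\theta)$, $R_j(\theta)$, $S_j(\theta)$, $\widetilde S_j(\theta)$, and $Q_j=f_{j+1}^{-1}R_j[f_j]$.

On level $j$ we measure an error by the Euclidean norm of its Fourier coefficients multiplied by an invertible weight $\Lambda_j(\theta)$. For positive $f_j$, the choice $\Lambda_j=f_j^{1/2}$ gives the energy norm. The *two-grid symbols* are
$$a_j=[\Lambda_j]\widetilde S_jP_j\Lambda_{j+1}^{-1},\qquad b_j=\Lambda_{j+1}Q_jS_j[\Lambda_j]^{-1},\qquad c_j=[\Lambda_j]\widetilde S_j(I-P_jQ_j)S_j[\Lambda_j]^{-1}.$$
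Starting from $E_{j,0}=0$ and $U_{j,0}=V_{j,0}=I_n$, they generate
$$\begin{aligned}U_{j,l+1}&=[U_{j,l}]\,a_{j+l},\qquad V_{j,l+1}=b_{j+l}\,[V_{j,l}],\\ E_{j,l+1}&=[E_{j,l}]+[U_{j,l}]\,c_{j+l}\,[V_{j,l}].\end{aligned}\tag{3}$$
We omit the first index when it is zero. Induction on $l$ gives
$$E_{j,k+l}=[E_{j,k}]^l+[U_{j,k}]^l\,E_{j+k,l}\,[V_{j,k}]^l. \tag{4}$$
For $k=1$ this is (2). Thus $E_m(\theta)$ is the block of the V-cycle on the modes that alias to the frequency $\theta$ of the coarsest grid.

On the infinite grid, $\|E_m^k\|$ is the norm of $k$ cycles whenever the symbols are continuous away from the origin. It is then also the supremum of these norms over all sizes of multilevel skew-circulant matrices, whose Fourier grids avoid the origin and become dense. The same holds for circulants once the block $\theta=0$, which contains the kernel, is left out. We do not consider that block.

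The *uniform convergence factor* is
$$\varrho=\inf_{k\ge1}\ \sup_m\|E_m^k\|^{1/k}.$$
The V-cycle is *optimal* if $\varrho<1$. Equivalently, a number of cycles independent of the size and of $m$ halves every error. For uniformly banded components a cycle has linear cost, apart from the coarsest solve, so this is the notion of optimality used in [1].

## 4 Requirements on the symbols

### 4.1 Consistency, convergence and regularity

We use three requirements.

**(R1) Consistency.** $\|c_j\|\lesssim1$ and, for some $\delta>0$,
$$|a_j-e|+|b_j-e^T|+|c_je|+|e^Tc_j|\lesssim\langle\theta\rangle^\delta .$$

**(R2) Convergence.** $a_j$, $b_j$, $c_j$ converge uniformly to limits $a$, $b$, $c$.

**(R3) Regularity.** $\operatorname{rad}(a)<1$ and $\operatorname{rad}(b^H)<1$.

None of them asserts that any iteration converges.

Replacing $\Lambda_j$ by $2^{-j\varepsilon}\langle\theta\rangle^\varepsilon\Lambda_j$ shifts the Sobolev index of the norm by $\varepsilon$. The two-grid symbols become $D_1^\varepsilon a_j$, $b_jD_1^{-\varepsilon}$, $D_1^\varepsilon c_jD_1^{-\varepsilon}$, and the matrices (3) become
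$$U^{(\varepsilon)}_{j,l}=D_l^\varepsilon U_{j,l},\qquad V^{(\varepsilon)}_{j,l}=V_{j,l}D_l^{-\varepsilon},\qquad E^{(\varepsilon)}_{j,l}=D_l^\varepsilon E_{j,l}D_l^{-\varepsilon}.$$
We call this the *shift by $\varepsilon$*.

**Lemma 3** *Under (R1)–(R3) there is $\varepsilon_0>0$ such that $U^{(\varepsilon)}_{j,l}$, $V^{(\varepsilon)}_{j,l}$ and $E^{(\varepsilon)}_{j,l}$ are bounded uniformly in $j$, $l$ and complex $\varepsilon$ with $|\operatorname{Re}\varepsilon|\le\varepsilon_0$.*

Lemma 3 and the results of §5 use only (3). They hold for any sequence of triples $(a_j,b_j,c_j)$ with the stated properties, whether or not it comes from a linear system.

### 4.2 Elliptic systems

**Proposition 1** *Let $0<\sigma<\varkappa$, $F_j=2^{j\varkappa}f_j$ and $\Lambda_j=2^{-j\sigma}\langle\theta\rangle^\sigma I$. Assume that, for some $H$ homogeneous of degree $\varkappa$,*
$$|F_j|\lesssim\langle\theta\rangle^\varkappa,\qquad |F_j^{-1}|\lesssim\langle\theta\rangle^{-\varkappa},\qquad |F_j-H|\lesssim\langle\theta\rangle^{\varkappa+1}.$$
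*Let $P_j$ and $R_j$ have blocks $p(\theta^y)$ and $r(\theta^y)$, where $p,r$ are trigonometric polynomials with $p(0)=r(0)=I$. Assume that they vanish at the points $\pi y$, $y\neq0$, with orders $M_p>\sigma$ and $M_r>\varkappa-\sigma$. Let each smoother have the form $I-\Gamma_j[F_j]$ with $\|\Gamma_j\|\lesssim1$. Then:*

1. *(R1) holds;*
2. *(R2) holds if $\langle\theta\rangle^{-\varkappa}F_j$ and the matrices $\Gamma_j$ converge uniformly;*
3. *(R3) holds if, in addition, $p$ and $r$ are scalar with $|p|=B^{M_p}$, $|r|=B^{M_r}$, $M_p>\sigma+\frac12$, $M_r>\varkappa-\sigma+\frac12$, and the smoothers are $S_j=[s_j]$, $\widetilde S_j=[\tilde s_j]$ with $|\tilde s_j|\le1$, $|f_js_jf_j^{-1}|\le1$.*

*Proof* Put $\delta=\min\{1,\sigma,\varkappa-\sigma,M_p-\sigma,M_r+\sigma-\varkappa\}$.

The first block of $D_1^\sigma P_j$ is $I+O(\langle\theta\rangle)$, and the others are $O(\langle\theta\rangle^{M_p-\sigma})$. The first block of $Q_jD_1^{-\sigma}$ is
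$$2^\varkappa F_{j+1}(\theta)^{-1}r(\theta/2)F_j(\theta/2)=I+O(\langle\theta\rangle),$$
and the others are $O(\langle\theta\rangle^{M_r+\sigma-\varkappa})$. The matrix $D_1^\sigma\Gamma_j[F_j]D_1^{-\sigma}$ is bounded. Its first block row is $O(\langle\theta\rangle^\sigma)$ and its first block column is $O(\langle\theta\rangle^{\varkappa-\sigma})$. Multiplying these factors gives point 1. Under the hypothesis of point 2 each factor converges uniformly.

For point 3, put $\lambda=2^l\langle\xi\rangle/\langle\theta\rangle$. The block of $U_{j,l}(\theta)$ indexed by $\xi$ has norm at most $\lambda^\sigma\prod_{i<l}|p(2^i\xi)|$. The corresponding block of $V_{j,l}$ is $\lambda^{-\sigma}$ times a product of factors $f_{i+1}^{-1}\,r\,(f_is_if_i^{-1})\,f_i$. This product telescopes, so the block has norm $\lesssim\lambda^{\varkappa-\sigma}\prod_{i<l}|r(2^i\xi)|$. Now apply Lemmas 2 and 1. □

*Remark 1* For positive $M_p$ and $M_r$, an index $\sigma$ as in point 1 exists exactly when $M_p+M_r>\varkappa$, which is the classical rule [14]. Point 2 covers rediscretization, where $F_j$ does not depend on $j$. The smoother conditions in point 3 hold for every elliptic system if one uses $I-\omega F_j^HF_j$ with small $\omega>0$.

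## 5 Characterization of convergence and optimality

### 5.1 The resolvent is a V-cycle

Given an $n\times n$ function $w_0$, define
$$w_{j+1}=b_j\,[w_j]\,\big(I-c_j[w_j]\big)^{-1}a_j \tag{5}$$
as long as the *pivots* $I-c_j[w_j]$ are invertible on $\mathbb T$. Define also the modified symbols
$$\hat a_j=(I-c_j[w_j])^{-1}a_j,\qquad \hat b_j=b_j(I-[w_j]c_j)^{-1},\qquad \hat c_j=(I-c_j[w_j])^{-1}c_j. \tag{6}$$
Let $\hat U$, $\hat V$, $\hat E$ be the matrices that they generate through (3). The order of $E_m$ is $2^{dm}n$, whereas (5) involves only matrices of order at most $2^dn$.

**Proposition 2** *Put $W_l=[w_0]^l$. The matrices $I-E_lW_l$, $l\le m$, are invertible on $\mathbb T$ if and only if the first $m$ pivots are. In that case, for $l\le m$,*
$$\begin{aligned}\hat U_l&=(I-E_lW_l)^{-1}U_l,&\quad \hat V_l&=V_l(I-W_lE_l)^{-1},\\ \hat E_l&=(I-E_lW_l)^{-1}E_l,&\quad w_l&=V_lW_l\hat U_l .\end{aligned}\tag{7}$$

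*Proof* The case $l=0$ is trivial. For the inductive step write $E,U,V,W$ for $[E_l],[U_l],[V_l],W_{l+1}$, and put $Z=(I-EW)^{-1}$. Then $[w_l]=VWZU$ and
$$I-E_{l+1}W=(I-EW)(I-ZUc_lVW).$$
The last factor has the same determinant as $I-c_l[w_l]$, which proves the assertion on invertibility. The Woodbury identity gives
$$Z':=(I-E_{l+1}W)^{-1}=Z+ZU\hat c_lVWZ,\qquad\text{hence}\qquad Z'U=ZU(I-c_l[w_l])^{-1}.$$
Therefore $Z'U_{l+1}=ZU\hat a_l=\hat U_{l+1}$ and $V_{l+1}W\hat U_{l+1}=b_l[w_l]\hat a_l=w_{l+1}$. The formula for $\hat V_{l+1}$ follows by transposition. Finally,
$$Z'E_{l+1}=Z'E+Z'Uc_lV=ZE+ZU\hat c_lV(I+WZE)=\hat E_{l+1},$$
because $I+WZE=(I-WE)^{-1}$. □

From now on $w_0=zI$ with $z\in\mathbb C$. Then (7) gives
$$(I-zE_m)^{-1}=I+z\hat E_m,\qquad w_m=zV_m(I-zE_m)^{-1}U_m. \tag{8}$$

**Lemma 4** *Assume (R1). If the functions $w_j$ and the inverses of the pivots are uniformly bounded, then the symbols (6) satisfy (R1), and $\|w_j-zI\|_\delta\lesssim1$.*

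We shall also compare two steps of (5), one with data $(a,b,c,w)$ and one with data $(a',b',c',w')$. Their results are $\hat b[w]a$ and $b'[w']\hat a'$. Substituting $a'=(I-c'[w'])\hat a'$ and $b=\hat b(I-[w]c)$ shows that the difference equals
$$\hat b\,[w-w']\,\hat a'+\hat b[w](a-a')+\hat b[w](c-c')[w']\hat a'+(b-b')[w']\hat a'. \tag{9}$$

### 5.2 Stable points

Under (R1) and (R2), we call $z\in\mathbb C$ *stable* if the recursion (5) with $w_0=zI$ has the following properties.

**(S1)** All pivots are invertible, with uniformly bounded inverses.

**(S2)** $w_j$ converges uniformly to a function $w_*$.

**(S3)** The limits $\hat a=(I-c[w_*])^{-1}a$ and $\hat b=b(I-[w_*]c)^{-1}$ satisfy $\operatorname{rad}(\hat a)<1$ and $\operatorname{rad}(\hat b^H)<1$.

Requirement (R3) says precisely that $z=0$ is stable.

**Proposition 3** *Assume (R1) and (R2). If $z$ is stable, then $\sup_m\|(I-zE_m)^{-1}\|<\infty$.*

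*Proof* The modified symbols satisfy (R1) by Lemma 4, (R2) by (S1) and (S2), and (R3) by (S3). Lemma 3 therefore bounds $\hat E_m$, and (8) gives the claim. □

For the converse, a bound on the cycles that begin at level $0$ has to control the modified cascades that begin at every level, and in a stronger norm.

**Proposition 4** *Assume (R1)–(R3). If the inverses $Z_m=(I-zE_m)^{-1}$ exist on $\mathbb T$ and are uniformly bounded, then $z$ is stable.*

*Proof* *Step 1: shifting the norm.* The function $\varepsilon\mapsto E_m^{(\varepsilon)}(\theta)$ is analytic, and by Lemma 3 it is uniformly bounded in a strip. Cauchy's estimate gives $\|E_m^{(\varepsilon)}-E_m\|\lesssim|\varepsilon|$ near zero. By a Neumann series we can fix $0<\varepsilon\le\min\{\varepsilon_0,\delta/4\}$ such that the inverses $(I-zE_m^{(\pm\varepsilon)})^{-1}$ are uniformly bounded. By Proposition 2 and (8), all pivots are invertible and the functions $w_j=zV_jZ_jU_j$ are uniformly bounded.

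*Step 2: cycles that begin at level $j$.* Fix $j,l$ and put
$$E=E_{j,l},\qquad W=[w_j]^l,\qquad Y=z\,[V_j]^l\,Z_{j+l}\,[U_j]^l .$$
By (4), $I-zE_{j+l}=[I-zE_j]^l-z[U_j]^lE[V_j]^l$. The resolvent identity then gives $Y=W+YEW=W+WEY$. It follows that
$$(I-EW)^{-1}=I+EY,\qquad (I-WE)^{-1}=I+YE .$$
The right-hand sides are uniformly bounded. Since $E_{j,1}=c_j$, the case $l=1$ is (S1).

Proposition 2, started at level $j$ with the function $w_j$, now yields
$$\hat U_{j,l}=(I+EY)U_{j,l},\qquad \hat V_{j,l}=V_{j,l}(I+YE).$$
The matrix $D_1$ commutes with $[w_j]$, so a shift leaves the $w_j$ unchanged and commutes with the modification (6). We may thus shift the first identity by $\varepsilon$ and the second by $-\varepsilon$. By Lemma 3 and Step 1, all factors on the right remain bounded. Hence
$$\sup_{j,l}\big(\|D_l^\varepsilon\hat U_{j,l}\|+\|\hat V_{j,l}D_l^\varepsilon\|\big)<\infty. \tag{10}$$

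*Step 3: convergence.* Put $\eta=2\varepsilon<\delta$. By (10), for all $i,j,l$,
$$\|\hat V_{i,l}\,[g]^l\,\hat U_{j,l}\|_\eta\lesssim2^{-l\eta}\|g\|_\eta. \tag{11}$$
For $i,j\ge J$ let $\Delta_l=w_{i+l}-w_{j+l}$, and define $\Theta_l$ by
$$\Delta_{l+1}=\hat b_{i+l}[\Delta_l]\hat a_{j+l}+\Theta_l .$$
By Lemma 4 the functions $\Delta_l$, and hence the $\Theta_l$, are bounded in $X_\delta$. By (9) and (R2), $\|\Theta_l\|\to0$ as $J\to\infty$, uniformly in $i,j,l$. Since $\eta<\delta$, these two facts imply $\|\Theta_l\|_\eta\le\epsilon_J$ with $\epsilon_J\to0$. Solving the linear recursion and using (11), we obtain
$$\|w_{i+l}-w_{j+l}\|_\eta\lesssim2^{-l\eta}+\epsilon_J .$$
Taking $J$ and $l$ large shows that $(w_j)$ is uniformly Cauchy, which is (S2).

The sequences $\hat a_j$ and $\hat b_j^H$ are now admissible. Thus (10) and Lemma 1 give (S3). □

### 5.3 The optimality criterion

**Theorem 1 (characterization of optimality)** *Assume (R1)–(R3). Then:*

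1. *for every $z\in\mathbb C$, the inverses $(I-zE_m)^{-1}$ exist and are uniformly bounded if and only if $z$ is stable;*
2. *the uniform convergence factor is*
$$\varrho=\frac1{\min\{|z|:\ z\text{ is not stable}\}},$$
*with $\varrho=0$ if every $z$ is stable;*
3. *the V-cycle is optimal if and only if every $z$ with $|z|\le1$ is stable;*
4. *a polynomial $\phi$ with $\phi(1)=1$ and $\sup_m\|\phi(E_m)\|<1$ exists if and only if $0$ and $1$ lie in the same connected component of the set of stable points.*

Point 4 decides when a fixed polynomial acceleration makes the V-cycle optimal.

*Proof* Point 1 consists of Propositions 3 and 4.

By Lemma 3, $\mathbf E=(E_m)_{m\ge0}$ belongs to the unital Banach algebra of uniformly bounded sequences of matrix functions of the corresponding orders. By point 1, and because $E_0=0$, its spectrum is
$$\Sigma=\{0\}\cup\{1/z:\ z\text{ is not stable}\}.$$
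Gelfand's formula identifies $\varrho$ with the spectral radius of $\mathbf E$. This proves points 2 and 3.

By the spectral mapping theorem, and after replacing $\phi$ by a power, the polynomial in point 4 exists if and only if some $\phi$ has $\phi(1)=1>\max_\Sigma|\phi|$. By Runge's theorem and the maximum principle, this holds exactly when $1$ lies in the unbounded component of $\mathbb C\setminus\Sigma$. □

*Remark 2* Requirement (R3) cannot simply be dropped from the necessity statements. If all $c_j$ vanish, then $E_m=0$ whatever $a_j$ and $b_j$ are.

### 5.4 A test with finitely many levels

When the two-grid symbols do not depend on the level, stability can always be certified after finitely many steps of (5). Write $\Phi(w)$, $\hat a_w$ and $\hat b_w$ for the quantities (5) and (6) formed from a function $w$.

**Proposition 5** *Let $(a,b,c)$ be independent of the level and satisfy (R1), and put $\eta=\delta/2$. A point $z$ is stable if and only if there are $J$, $\lambda\in(0,1)$ and Hermitian functions $g,h\asymp\langle\theta\rangle^\eta I$ with the following properties, where $\|\Delta\|_{g,h}=\|h^{-1/2}\Delta g^{-1/2}\|$:*

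1. *the first $J$ pivots have bounded inverses;*
2. *on the ball $\|w-w_J\|_{g,h}\le1$ the inverses $(I-c[w])^{-1}$ are uniformly bounded, and*
$$\hat a_w^H[g]\hat a_w\le\lambda g,\qquad \hat b_w[h]\hat b_w^H\le\lambda h;$$
3. $\|w_{J+1}-w_J\|_{g,h}\le1-\lambda$.

*Proof* By (9), $\Phi(w)-\Phi(w')=\hat b_w[w-w']\hat a_{w'}$. Point 2 therefore makes $\Phi$ a $\lambda$-contraction on the ball, and by point 3 it maps the ball into itself. Together with point 1 this gives (S1) and (S2). The inequalities at $w_*$ and Lemma 1 give (S3).

Conversely, let $z$ be stable. By Lemma 1 we can choose $\lambda_0<\lambda<1$ larger than the spectral radii of $T_{\hat a}$ and $T_{\hat b^H}$ on $X_\eta$. For $\kappa>0$ put
$$g=\kappa\sum_{l\ge0}\lambda_0^{-l}\,T_{\hat a}^{\,l}(\langle\cdot\rangle^\eta I),$$
and define $h$ in the same way from $\hat b^H$. Then $g\asymp\langle\theta\rangle^\eta I$ and $T_{\hat a}g\le\lambda_0g$, and likewise for $h$.

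As $w\to w_*$ uniformly, the corresponding transfer operators converge in norm on $X_\eta$, by the last paragraph of the proof of Lemma 1. Hence the conditions in point 2 hold in a uniform neighbourhood of $w_*$ that does not depend on $\kappa$. Moreover $\|w_j-w_*\|_\eta\to0$ by (S2) and Lemma 4. It suffices to take $\kappa$ small and then $J$ large. □

## 6 Pre-smoothing and post-smoothing

By Proposition 2, the eigenvalues of the $E_m$ record only the points $z$ at which a pivot is singular. We now show that (S3) is a further restriction, even for standard methods.

### 6.1 The spectrum in the matrix algebras

**Theorem 2** *In (2), let $S_j$ and $\widetilde S_j$ belong to commutative unital matrix algebras $\mathcal A_j$ such that $Q_j\mathcal A_jP_j\subset\mathcal A_{j+1}$. Then the characteristic polynomial of $\mathcal E_0$ depends on the smoothers only through the products $S_j\widetilde S_j$.*

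*Proof* For $W\in\mathcal A_j$ of small norm put
$$M=S_jW\widetilde S_j=WS_j\widetilde S_j,\qquad G=Q_j(I-M)^{-1}MP_j,\qquad W'=(I+G)^{-1}G .$$
Then $W'\in\mathcal A_{j+1}$. Using $\det(I-XY)=\det(I-YX)$ twice, we get
$$\begin{aligned}\det(I-W\mathcal E_j)&=\det\big(I-M+MP_j(I-\mathcal E_{j+1})Q_j\big)\\&=\det(I-M)\,\det(I+G)\,\det(I-W'\mathcal E_{j+1}).\end{aligned}$$
Start from $W=zI$ with $z$ small and iterate down to $\mathcal E_m=0$. The resulting expression for the polynomial $\det(I-z\mathcal E_0)$ involves the smoothers only through their products. □

By [1, Proposition 1], the hypothesis holds for the circulant, $\tau$ and Hartley methods of that paper, with arbitrary Richardson parameters. It also holds on each block $E_m(\theta)$ when $n=1$ and the smoothers are translation invariant. There the $\mathcal A_j$ are the diagonal matrices.

### 6.2 One-sided cycles

Let $f_0\asymp\langle\theta\rangle^{2q}$ be a nonnegative trigonometric polynomial, with $q\ge1$ an integer. As in [1], take $p=r=B^{2q}$ and the Galerkin symbols
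$$f_{j+1}(\theta)=\sum_y(p^2f_j)(\theta^y).$$
Perform $\nu_1$ Richardson steps before the coarse grid correction and $\nu_2$ after it, all with weight $1/\|f_j\|$. Put $\nu=\nu_1+\nu_2\geq1$ and measure errors in the energy norm.

**Theorem 3** *There are positive constants $\gamma$, $\gamma_0$, $\nu_0$, depending only on $f_0$, such that:*

1. *the eigenvalues of every $E_m(\theta)$ depend on $\nu_1,\nu_2$ only through $\nu$, and they lie in $[0,\gamma/(\gamma+\nu)]$;*
2. *if $\nu_1=\nu_2$, then $\varrho\le\gamma/(\gamma+\nu)$;*
3. *if $\nu_1\nu_2=0$ and $\nu\ge\nu_0$, then*
$$\frac{\gamma_0}{\sqrt\nu}\le\varrho\le\sqrt{\frac{\gamma}{\gamma+2\nu}} .$$

*Proof* *Step 1: the requirements.* The Taylor series of $f_0$ begins with a positive definite form $H$ of degree $2q$. Put
$$f_*(\theta)=\sum_{x\in\theta+2\pi\mathbb Z^d}H(x)\prod_{h=1}^d\Big(\frac{\sin(x_h/2)}{x_h/2}\Big)^{4q}.$$
Then $f_*\asymp\langle\theta\rangle^{2q}$ and $f_*-f_0=O(\langle\theta\rangle^{2q+1})$. The duplication formula for the sine gives $f_*(\theta)=2^{2q}\sum_y(p^2f_*)(\theta^y)$. Hence the vector $u$ with entries
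$$u_y(\theta)=2^qp(\theta^y)\sqrt{f_*(\theta^y)/f_*(\theta)}$$
has length one. It satisfies $u_0\gtrsim1$, and $u_y\lesssim\langle\theta\rangle^q$ for $y\ne0$.

Take $\delta=1$. Lemma 2 with $M=2q$ and $\sigma=q+\frac14$, followed by Lemma 1, gives $\operatorname{rad}(u)<1$. The ratios $g_j=2^{2qj}f_j/f_*$ satisfy $g_{j+1}=T_ug_j$, while $T_u1=1$ and $g_0-1\in X_1$. So $g_j$ stays between $\inf g_0$ and $\sup g_0$ and tends uniformly to $1$. This is the convergence of the coarse symbols found in [1] for the class considered there.

Let $u^{(j)}$ be the unit vector with entries $p(\theta^y)\sqrt{f_j(\theta^y)/f_{j+1}(\theta)}$. Put $K_j=I-u^{(j)}u^{(j)T}$ and $t_j=f_j/\|f_j\|\asymp\langle\theta\rangle^{2q}$. With $S_j=[(1-t_j)^{\nu_1}]$ and $\widetilde S_j=[(1-t_j)^{\nu_2}]$, the two-grid symbols are
$$a_j=\widetilde S_ju^{(j)},\qquad b_j=u^{(j)T}S_j,\qquad c_j=\widetilde S_jK_jS_j .$$
They satisfy (R1) and (R2), with $u^{(j)}\to u$ and $t_j\to t=f_*/\|f_*\|$. The entries of $a$ and $b$ are dominated by those of $u$, so (R3) holds too.

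*Step 2: upper bounds.* This is the argument of [4]. Since $|K_je|\lesssim\langle\theta\rangle^q$, there is $\gamma$ such that $K_j\le\gamma[t_j]$. Put $\kappa=\gamma/(\gamma+\nu)$ and let $\nu_1=\nu_2=\nu/2$, which need not be an integer here. Then
$$c_j+\kappa a_jb_j=S_j\big((1-\kappa)K_j+\kappa I\big)S_j\le\kappa\,[(1-t_j)^\nu(1+\nu t_j)]\le\kappa I .$$
By (4) with $k=1$ and induction, $0\le E_{j,l}\le\kappa I$. This proves point 2, and with Theorem 2 it proves point 1.

If $\nu_2=0$, the same recursion and $K_ju^{(j)}=0$ show that $E_m^HE_m$ is the symmetric cycle with $\nu$ steps on each side. This gives the upper bound in point 3. The cycle with $\nu_1=0$ is the adjoint of the one with $\nu_2=0$, so it remains to bound $\varrho$ from below when $\nu_2=0$.

*Step 3: the fixed point.* From here on, implied constants are independent of $\nu$ and $\zeta$. Let $0<\zeta<\min\{\nu,1/\varrho\}$. By Theorem 1, the point $z=-\zeta$ is stable.

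Put $s_j=(1-t_j)^\nu$. The equation $(I-K_j[s_jw_j])\hat a_j=u^{(j)}$ gives
$$[1-s_jw_j]\,\hat a_j=(1-w_{j+1})u^{(j)},\qquad u^{(j)T}\hat a_j=1 .$$
So $1-w_{j+1}(\theta)$ is a weighted harmonic mean of the numbers $(1-s_jw_j)(\theta^y)$, and by induction $-\zeta\le w_j\le0$. With $v=-w_*$, $s=(1-t)^\nu$ and $\pi_y=u_y^2$, we obtain in the limit
$$\frac1{1+v(\theta)}=\sum_y\frac{\pi_y(\theta)}{1+(sv)(\theta^y)},\qquad \hat a_y(\theta)=u_y(\theta)\,\frac{1+v(\theta)}{1+(sv)(\theta^y)}. \tag{12}$$
Here $0\le v\le\zeta$, and $v(\theta)\to\zeta$ as $\theta\to0$ by Lemma 4.

Write $\beta=(sv)(\theta/2)$. Bounding the terms with $y\ne0$ in (12) by $\pi_y$ gives
$$1+v(\theta)\ge\frac{1+\beta}{1+(1-\pi_0)\beta}.$$
Consequently
$$\hat a_0(\theta)\ge\chi(\theta),\qquad v(\theta)\ge\chi(\theta)\,s(\theta/2)\,v(\theta/2),\qquad \chi(\theta):=\frac{\pi_0(\theta)}{1+\zeta(1-\pi_0(\theta))s(\theta/2)}, \tag{13}$$
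where $\hat a_0$ denotes the entry $y=0$ of $\hat a$.

We have $\pi_0\gtrsim1$ and $1-\pi_0\lesssim\langle\theta\rangle^{2q}$. Also $\zeta\le\nu$ and $s(\theta/2)\le\exp(-\gamma_1\nu\langle\theta\rangle^{2q})$ for some $\gamma_1>0$. The sums of $x\exp(-\gamma_1x)$ over geometric progressions of ratio $4^{-q}$ are uniformly bounded. Therefore
$$\prod_{i\ge0}\chi(2^{-i}\theta)\gtrsim1. \tag{14}$$
Since $s\ge1-\nu t$, there is $\gamma_2>0$ such that $\prod_{i\ge1}s(2^{-i}\theta)\ge\frac12$ whenever $\nu\langle\theta\rangle^{2q}\le\gamma_2$. For such $\theta$, iterating (13) gives $v(\theta)\gtrsim\zeta$.

*Step 4: a periodic orbit.* Put $\bar y=(1,0,\dots,0)$, $x=2\pi/(2^L+1)$ and $\theta_\pm=\pm x\bar y$. Take the least $L\ge2$ with $\nu(x/\pi)^{2q}\le\gamma_2$, so that $x^q\asymp\nu^{-1/2}$.

We have $(\theta_\mp)^{\bar y}=2^{L-1}\theta_\pm$. Hence one step along the branch $\bar y$, followed by $L-1$ steps along the branch $0$, leads from $\theta_\mp$ to $\theta_\pm$. For the first step, (12) gives
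$$\hat a_{\bar y}(\theta_\mp)\gtrsim x^q\zeta,$$
because $u_{\bar y}(\theta_\mp)\gtrsim x^q$, $v(\theta_\mp)\gtrsim\zeta$, and $\zeta s\le\nu s\lesssim1$ where $\langle\cdot\rangle\ge\frac12$. By (13) and (14), the product of the entries of $\hat a$ along all $L$ steps is at least $\gamma_0\zeta\nu^{-1/2}$ for some $\gamma_0>0$.

If this number were at least $1$, we would have $(T_{\hat a}^{2Lk}\langle\cdot\rangle)(\theta_+)\ge\langle\theta_+\rangle$ for every $k$, contrary to (S3). Thus $\min\{\nu,1/\varrho\}\le\sqrt\nu/\gamma_0$. For $\nu>\gamma_0^{-2}$ this is the required lower bound. □

### 6.3 A nilpotent V-cycle that is not optimal

Let $d=n=1$ and $f_0=2-2\cos\theta$. The prolongation is linear interpolation. The restriction is the transposed four-point scheme of [10], with stencil
$$\tfrac12\big(-\tau,\ 0,\ \tfrac12+\tau,\ 1,\ \tfrac12+\tau,\ 0,\ -\tau\big).$$
The value $\tau=1/16$ corresponds to cubic interpolation. We take $A_{j+1}=R_jA_jP_j$ and no pre-smoother. The post-smoother relaxes exactly the points that are not on the coarse grid, so this is a reduction-based method in the sense of [15]. Errors are measured in the energy norm.

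**Theorem 4** *Let $-1/8<\tau<1/4$. Then all matrices $E_m(\theta)$ are nilpotent, $\sup_m\|E_m\|<\infty$, and*
$$\varrho=\frac{16|\tau|}{3-|16\tau-1|}.$$
*In this range the V-cycle is optimal if and only if $-1/16<\tau<1/8$.*

*Proof* For $\mu\in\mathbb C$ put $\ell_\mu(\theta)=1+\mu\cos\theta\,(1-\cos\theta)$. The prolongation and restriction have symbols $p=\cos^2(\theta/2)$ and $r=p\,\ell_{8\tau}$. Let $u_y=|\cos(\theta^y/2)|$, and let $b_\mu$ be the row with entries $u_y\ell_\mu(\theta^y)$. A direct computation gives $b_\mu u=1$ and $f_j=4^{-j}f_0$.

The smoother is the energy-orthogonal projection onto the range of the prolongation. With $\Lambda_j=f_j^{1/2}$, the symbols on every level are therefore
$$a=u,\qquad b=b_{8\tau},\qquad c=u\,(u^T-b_{8\tau}).$$
They satisfy (R1) with $\delta=1$. Since $cu=0$ and $c^2=0$, the recursion gives, for every $z$,
$$w_j=z,\qquad (I-zc)^{-1}=I+zc,\qquad \hat a=u,\qquad \hat b=b_{8\tau(1-z)} .$$
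No pivot is ever singular. By Proposition 2, $E_m(\theta)$ has no nonzero eigenvalue.

We claim that
$$\operatorname{rad}(b_\mu^H)<1\iff|\mu-\tfrac12|<\tfrac32. \tag{15}$$
Let $T$ be the transfer operator of $b_\mu^H$, and let $g=\sin^2(\theta/2)(2+\cos\theta)\asymp\langle\theta\rangle^2$. With $x=\cos(\theta/2)$,
$$Tg=\frac{\sin^2(\theta/2)}4\sum_\pm|1-\mu x^2\pm\mu x|^2(2\pm x)=\sin^2(\theta/2)\big(1+(|\mu|^2-\operatorname{Re}\mu)x^2\big).$$
Since $2+\cos\theta=1+2x^2$, this reads
$$Tg=g-\kappa\sin^2\theta,\qquad \kappa=\tfrac14\big(\tfrac94-|\mu-\tfrac12|^2\big).$$
If $\kappa\le0$, then $T^lg\ge g$ for all $l$. If $\kappa>0$, we use
$$T(\sin^2)(\theta)=|b_\mu|^2\sin^2(\theta/2)\ge g/3,$$
which holds because $|b_\mu|\ge|b_\mu u|=1$. This gives $T^2g\le(1-\kappa/3)g$. Lemma 1 with $\eta=2$ proves (15).

As $u=b_0^H$, requirement (R3) holds for $-1<8\tau<2$, and Lemma 3 bounds $E_m$. A point $z$ is stable exactly when $|8\tau(1-z)-\frac12|<\frac32$. For $\tau\neq0$, the least modulus of an unstable point is thus $(\frac32-|8\tau-\frac12|)/|8\tau|$. For $\tau=0$ every point is stable. Theorem 1 completes the proof. □

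For $\tau=1/16$ we get $\varrho=1/3$. For $\tau=1/6$ we get $\varrho=2$, so that $\sup_m\|E_m^k\|\ge2^k$ for every $k$, although the spectral radius is zero for every number of grids. As $\tau$ runs through $[0,1/4)$, the factor $\varrho$ takes every nonnegative value. If the same relaxation is applied before the coarse grid correction instead of after it, then $c=0$ and one cycle solves the system exactly.

## 7 Conclusion

For translation invariant V-cycles satisfying (R1)–(R3), we have determined the exact uniform convergence factor and obtained a necessary and sufficient condition for optimality, with no symmetry or Galerkin assumption. The eigenvalues computed by a Fourier analysis on finitely many grids detect only the singular pivots of the recursion (5). They miss the loss of regularity of the modified grid transfers, which is the mechanism behind Theorems 3 and 4.

We have not treated Toeplitz boundaries, variable coefficients, or the circulant block that contains the kernel. Outside explicitly solvable cases, the stable set has to be located numerically, for instance by means of Proposition 5. The algebra of Proposition 2 does not rely on translation invariance, and for Toeplitz matrices the natural next step is to identify the boundary part of its fixed point.

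## Appendix

### Lemma 1

*Proof* Split $T_{\alpha_j}=T_j^0+T_j'$, where $T_j^0$ is the contribution of the branch $y=0$. The first block of $\alpha_j$ has norm at most $1+C\langle\theta\rangle^\delta$, and $\prod_i(1+C2^{-i\delta})<\infty$. Hence a product of $i$ operators $T^0$ has norm $\lesssim2^{-i\eta}$ on $X_\eta$. The other blocks of $\alpha_j$ are $O(\langle\theta\rangle^\delta)$, so $T_j'$ is uniformly bounded from $X_0$ to $X_{2\delta}$.

Let $\eta,\eta'\in(0,2\delta]$. Expand a product of $l$ consecutive transfer operators, and group the terms according to the first and last occurrence of $T'$. Omitting level indices, the groups are
$$(T^0)^l,\qquad (T^0)^i\,T'\,(T^0)^{l-1-i},\qquad (T^0)^i\,T'\,T^k\,T'\,(T^0)^{l-2-k-i}.$$
Estimate the rightmost power in $X_\eta$, the factor $T^k$ in $X_{\eta'}$, and the factor $(T^0)^i$ in $X_{2\delta}$. This gives
$$N_\eta(l)\lesssim\sum_{k=0}^l\beta_\eta(l-k)\,N_{\eta'}(k),\qquad \beta_\eta(h)=\sum_{i=0}^h2^{-2\delta i}\,2^{-\eta(h-i)} .$$
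Since $\beta_\eta(h)\le(h+1)2^{-\eta h}$, point 2 implies point 3. The converse is trivial.

If $\eta<2\delta$, then $\beta_\eta(h)\lesssim2^{-\eta h}$. So point 2 also gives $N_\eta(l)\lesssim2^{-\eta l}$ for small $\eta>0$, which by (1) is point 4. Conversely, in point 4 we may assume $\varepsilon\le\delta$, because $D_l\ge I$. Then (1) gives point 2.

Finally, for $y\ne0$ the block $y$ of $\alpha_j-\alpha$ is bounded by $\min\{\|\alpha_j-\alpha\|,C\langle\theta\rangle^\delta\}$. It follows that $T_{\alpha_j}\to T_\alpha$ in operator norm on $X_\eta$ for every $\eta<2\delta$. Thus $\|T_\alpha^l\|_{X_\delta\to X_\delta}\le N_\delta(l)$, and point 3 implies point 1. If point 1 holds, some power $T_\alpha^{l_0}$ has norm less than $1/2$ on $X_\delta$. The same is then true of every product of $l_0$ consecutive operators beyond some level, which gives point 2. □

### Lemma 2

*Proof* Write $2^l\xi=\theta+2\pi k$ with $\xi\in\mathbb T$ and $k\in\mathbb Z^d$. Different $\xi$ give different $k$, and the term $k=0$ is at most one. If $k_h\ne0$, then $2^l|\xi_h|\ge\pi|k_h|$ and
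$$\prod_{i=0}^{l-1}|\cos(2^{i-1}\xi_h)|=\frac{|\sin(\theta_h/2)|}{2^l|\sin(\xi_h/2)|}\le\frac{\pi\langle\theta\rangle}{2|k_h|}.$$
For $k\neq0$ we also have $2^l\langle\xi\rangle\le3\prod_h\max\{1,|k_h|\}$. The term indexed by $k\ne0$ is therefore
$$\lesssim\langle\theta\rangle^{2M-2\sigma}\prod_h\max\{1,|k_h|\}^{2\sigma-2M}.$$
These bounds are summable because $2M-2\sigma>1$. □

### Lemma 3

*Proof* The matrices $U_{j,l}$ and $V_{j,l}^H$ are the cascades of $a_j$ and $b_j^H$. By Lemma 1 and $D_l\ge I$, there is $\varepsilon_1\in(0,\delta/2]$ such that $D_l^\sigma U_{j,l}$ and $V_{j,l}D_l^\sigma$ are uniformly bounded for $\sigma\le\varepsilon_1$. Put $\varepsilon_0=\varepsilon_1/2$. Imaginary powers of $D_l$ are unitary, so it remains to bound $E^{(\varepsilon)}_{j,l}$ for real $|\varepsilon|\le\varepsilon_0$. We take $j=0$, since the constants below do not depend on the starting level.

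By (3),
$$E_l=\sum_{i=0}^{l-1}C_i,\qquad C_i=\big[\,[U_i]\,c_i\,[V_i]\,\big]^{l-i-1}.$$
Let $\Omega=[\langle\cdot\rangle I]^l$. For $|\sigma|,|\sigma'|\le\varepsilon_1$, the diagonal blocks of $(2^i\Omega)^\sigma C_i(2^i\Omega)^{\sigma'}$ are values of
$$[D_i^\sigma U_i]\ \Big([\langle\cdot\rangle^\sigma I]\,c_i\,[\langle\cdot\rangle^{\sigma'}I]\Big)\ [V_iD_i^{\sigma'}].$$
The outer factors are bounded. So is the middle one, because the first block row and column of $c_i$ are $O(\langle\theta\rangle^\delta)$ and $2\varepsilon_1\le\delta$.

Put $\Omega_i=(2^i\Omega)^{\varepsilon_0}+(2^i\Omega)^{-\varepsilon_0}$. The previous estimate shows that $\Omega_i\,\Omega^\varepsilon C_i\Omega^{-\varepsilon}\,\Omega_i$ is uniformly bounded. Moreover $\sum_i\Omega_i^{-2}\lesssim I$, by summing two geometric series in each diagonal entry. Since $D_l(\theta)$ is a scalar multiple of $\Omega(\theta)$, the Cauchy–Schwarz inequality gives, for all vectors $x,x'$,
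$$|x'^HE_l^{(\varepsilon)}(\theta)\,x|\lesssim\sum_i|\Omega_i^{-1}x|\,|\Omega_i^{-1}x'|\lesssim|x|\,|x'| .\qquad\square$$

### Lemma 4

*Proof* We have $[w_j]e=e\,w_j(\theta/2)$ and $e^T[w_j]=w_j(\theta/2)e^T$. By (R1), both $c_j[w_j]a_j$ and $b_j[w_j]c_j$ are therefore $O(\langle\theta\rangle^\delta)$. The matrices $(I-[w_j]c_j)^{-1}=I+[w_j]\hat c_j$ are uniformly bounded, and
$$\hat a_j-a_j=(I-c_j[w_j])^{-1}c_j[w_j]a_j,\qquad \hat b_j-b_j=b_j[w_j]c_j(I-[w_j]c_j)^{-1}.$$
This gives (R1) for $\hat a_j$ and $\hat b_j$. For $\hat c_j$ it follows from
$$\hat c_j=(I-c_j[w_j])^{-1}c_j=c_j(I-[w_j]c_j)^{-1}.$$
Finally,
$$w_{j+1}(\theta)=b_j[w_j]\hat a_j=w_j(\theta/2)+O(\langle\theta\rangle^\delta).$$
Iterating down to $w_0=zI$ and summing the geometric series gives $|w_j(\theta)-zI|\lesssim\langle\theta\rangle^\delta$. □
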